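# The Address Bottleneck of Chain-of-Thought in Finite-Precision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent thought of dimension $d$ can be spelled out in about $d$ tokens, which suggests that latent chain-of-thought (CoT) saves at most a factor of about $d$ in steps. We show that for one-layer finite-precision transformers the saving can be exponential in $d$. The task is to check an assignment against a CNF formula with $n$ clauses. At constant precision, one layer of polylogarithmic dimension solves it in two latent steps. With token CoT, any polynomial vocabulary and attention width $n^{o(1)}$, one layer needs $n^{1-o(1)}$ steps. A polynomial lower bound persists for fixed-point numbers of up to $(1/2-\Omega(1))\log n$ bits, with rounding after every addition.

The cause is an *address bottleneck*: a head can issue only a limited number of distinct queries. The same cause gives a nearly linear bound at every constant depth and constant precision, for latent as well as token CoT, when the heads are narrow and their number is $n^{o(1)}$. For one layer, it also gives a sharp threshold in per-step bandwidth on a promise version of the task.

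## 1 Introduction

Chain-of-thought lets a transformer spread a computation over many forward passes. Latent CoT (Hao et al., 2024) passes a vector from one step to the next in place of a token. Since the steps are sequential, it matters how many of them this can save.

*The Information Bottleneck of Chain-of-Thought and How Latent CoT Overcomes It* (Anonymous), which we call the source paper, proves savings of roughly the model dimension $d$. It does so for one-layer transformers on a pointer chasing task, and for constant-depth finite-precision transformers on parity. Its authors regard this factor as essentially optimal, because the coordinates of a latent vector can be written down one at a time.

**The Address Bottleneck.** *Can a narrow step always be compensated by proportionally more steps?* Writing a vector down does not make it usable as an attention query. In a one-layer transformer, the query depends only on the current token and position. With vocabulary $\mathcal V$ and $T$ steps, each head therefore chooses from a fixed list of $|\mathcal V|T$ queries, however much the transcript records. At any depth, a head with $r$ coordinates of $p$ bits has at most $2^{pr}$ queries.

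The answers to all these queries form a table, and the model sees the earlier context only by looking up entries of that table. CoT length thus becomes the query time of a static data structure, and the number of distinct attention queries becomes its space. We show that too little space forces almost a full scan.

### 1.1 Our Contributions

In *CNF evaluation*, the prompt lists $n$ clauses over $b$ variables, one token per clause, and then an assignment. The model must decide whether every clause is satisfied. We use the arithmetic of the source paper's Appendix A, which rounds after every operation. The *attention width* $W$ is the number of heads per layer times the head dimension.

**Beyond the Factor $d$.**

**Theorem 1.1.** *At constant precision, for CNF evaluation with $b=\lceil\log^2 n\rceil$ over a suitable polynomial-size clause alphabet:*

- *One layer of dimension $O(\log^2 n)$ solves the task in two latent steps, or in $n$ token steps.*
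- *With token CoT, a polynomial vocabulary and $W=n^{o(1)}$, one layer needs $n^{1-o(1)}$ steps.*
- *With constant depth, polynomial model dimension and $n^{o(1)}$ heads of dimension $o(\log^2 n)$, both token and latent CoT need $n^{1-o(1)}$ steps.*

This follows from Theorems 3.1 and 4.1. For a fixed vocabulary bound $n^C$, a suitable $b=O(\log n)$ already forces $n^{1-\varepsilon}$ token steps, so the gap is $2^{\Omega(d)}$. The third item shows that extra steps are also a poor substitute for head dimension, even if the residual stream can hold the whole assignment. All our lower bounds allow sampling and error $1/3$.

**A Sharp Threshold in Bandwidth.** The source paper's bounds trade steps against bandwidth smoothly, while its experiments show an abrupt transition. We prove that abrupt transitions occur for one layer at constant precision and $W=n^{o(1)}$. For every integer $\beta$ with $8\log n\le\beta\le n^{o(1)}$, there is a promise task that takes two steps with $(\beta+1)$-bit tokens and $n^{1-o(1)}$ steps with $(\beta-5\log n)$-bit tokens (Theorem 5.1).

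**Scope.** Our one-layer bounds cover constant precision and fixed-point precision below $\frac12\log n$. They do not cover all $O(\log n)$ precisions, and Remark 4.3 describes an obstacle. We also do not dispute the factor-$d$ estimate for deeper models with equally wide heads, where an early layer can reassemble a vector from tokens.

### 1.2 Additional Related Works

**Lower Bounds for CoT.** Peng et al. (2024), Sanford et al. (2024) and the source paper bound one-layer CoT through communication complexity. Our task has two-party communication complexity at most $b+1$ under every split of the prompt, so its hardness has a different origin. It also lies in $\mathsf{AC}^0$, so the source paper's average-sensitivity criterion gives no polynomial bound. Amiri et al. (2025) treat hard attention, and Chen et al. (2024) treat multi-layer decoders without CoT. Xu & Sato (2025) separate latent from token reasoning under complexity assumptions.

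**Head Dimension.** Amsel et al. (2024) show that one layer of low-rank attention needs many heads to approximate nearest neighbor search. They conjecture that depth does not remove this weakness on long contexts. Theorem 4.1 is a statement of that kind which also allows CoT. It concerns a different task and finite precision, so it does not settle their conjecture.

**Data Structures.** CNF evaluation is a form of partial match. Known lower bounds for unrestricted polynomial-space data structures do not exceed the bit length of a query (see Pătraşcu, 2011). Polynomial bounds are known for range searching in restricted settings such as the semigroup model (Chazelle, 1989). Our restriction is only that each memory cell has low sensitivity. Random instances and expansion between queries and data points are established tools here (Panigrahy et al., 2010). We apply them to the set of changes that a cell would notice.

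## 2 Preliminary

Logarithms are in base two, and $n$ is sufficiently large in terms of all quantities called constant.

**Arithmetic.** Following Li et al. (2024) and the source paper, numbers lie in a symmetric set $\mathbb F$ with at most $2^p$ elements. This is either their floating-point format $\mathbb F_{e,s}$ with $e\ge1$, or the fixed-point format
$$\mathbb F_s=\{i2^{-s}: i\in\mathbb Z,\ |i|<2^{2s}\},\qquad p=2s+1.$$
We take $s\ge2$. *Constant precision* means that $\mathbb F$ does not depend on $n$.

We write $[\cdot]$ for rounding to the nearest element of $\mathbb F$. The operator $\mathsf{sum}$ adds from left to right and rounds after each addition. With $B=\max\mathbb F$, we have $[\exp(B)]=B$ and $[\exp(-B)]=0$.

**Transformers.** A transformer has $L$ causal layers and model dimension $d$. Each layer has $H$ heads of dimension $r$, a feed-forward network and residual connections. Thus $W=Hr$. If a head has query $u$ at position $i$, and keys and values $\mathbf k_j,\mathbf v_j$, then coordinate $c$ of its output is
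$$\mathsf{sum}_{j\le i}\big[[w_j/Z]\,\mathbf v_{j,c}\big],\qquad w_j=[\exp\langle u,\mathbf k_j\rangle],\quad Z=\mathsf{sum}_{j\le i}\,w_j. \tag{1}$$
Inner products use rounded products and $\mathsf{sum}$. In lower bounds we let division by zero return zero. It never occurs in our constructions.

The first *step* is the forward pass at the last prompt position. Between steps, token CoT appends a token and latent CoT appends a vector in $\mathbb F^d$. Our lower bounds allow these, and the final answer, to be arbitrary randomized functions of the last hidden state. A model *solves* a task in $T$ steps if it always stops within $T$ steps and is correct with probability at least $2/3$ on every input. Our constructions are deterministic, and append either the hidden state or the token of largest logit.

**Sensitivity.** For a function $h$ on $\{0,1\}^n$, let $\mathrm{sens}(h,z)$ count the coordinates whose flip changes $h(z)$. We use three published facts.

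- **(F1)** At constant precision, $\mathsf{sum}$ has polynomial-size constant-depth ($\mathsf{AC}^0$) circuits (Li et al., 2024, proof of Theorem 3.1).
- **(F2)** For a Boolean function $h$ in $\mathsf{AC}^0$, there is $1\le\Lambda\le\mathsf{polylog}(n)$, depending only on circuit size and depth, with the following property. Leave each variable free with probability $q$ and fix the others uniformly. Then the restricted function has decision-tree depth at least $t$ with probability at most $(q\Lambda)^t$ (Håstad, 2014; Rossman, 2019; Harsha et al., 2023, Theorem 1.1).
- **(F3)** A sum of $m$ independent variables, each uniform on two distinct reals, takes any given value with probability at most $1/\sqrt m$ (Erdős, 1945).

We also use a consequence of Chebyshev's inequality.

- **(F4)** A sum of independent indicators with mean at least $8$ exceeds half its mean with probability at least $1/2$.

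**The task.** Let $k=\lceil\log n\rceil+1$, so that $2n\le2^k<4n$. Let $k\le b\le n$ and $M=b2^k$. A list $I_1,\dots,I_M$ of $k$-subsets of $[b]$ is *spread* if the following holds: whenever $X\subseteq[b]$ and $\ell\in[k]$ satisfy $(|X|/b)^\ell\le4^{-k}$, fewer than $6b$ indices $i$ have $|I_i\cap X|\ge\ell$.

Spread lists exist. For such a pair $(X,\ell)$, a uniform $k$-set meets $X$ in at least $\ell$ points with probability at most $\binom k\ell(|X|/b)^\ell\le2^{-k}$. Among $M$ independent sets, at least $6b$ do so with probability at most $\binom M{6b}2^{-6bk}\le(e/6)^{6b}<2^{-6b}$. There are at most $k2^b$ pairs, so a union bound applies. Fix a spread list.

**Definition 2.1 (CNF evaluation).** Let $\Sigma=[M]\times\{0,1\}^k$. The token $(i,z)\in\Sigma$ denotes the clause that is false exactly when $a|_{I_i}=z$. A prompt of $\mathsf{CNF}_{n,b}$ consists of a formula $x\in\Sigma^n$, then $b$ tokens naming the true literals of an assignment $a\in\{0,1\}^b$, then a token "?". The answer is whether $a$ satisfies $x$.

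We have $|\Sigma|<16bn^2$. The clauses falsified by $a$ form the set $\Sigma_a=\{(i,a|_{I_i}):i\in[M]\}$, which has density $2^{-k}$. Lower bounds for this task also apply when all clauses of width $k$ are allowed.

## 3 Separation for One-Layer Transformers

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that the following holds for $(\log n)/\gamma\le b\le n$. Let $\mathbb F$ be a constant-precision or fixed-point format.*

- *If a one-layer transformer with $|\mathcal V|\le2^{\gamma b}$ solves $\mathsf{CNF}_{n,b}$ in $T$ token steps, then*
$$TW\ge\frac{n^{1-\varepsilon}}{4^p\,b}.$$
*This holds for any model dimension and any feed-forward function.*
- *A one-layer, one-head transformer of dimension $6b+5$ solves it in two latent steps.*
- *A one-layer, two-head transformer of dimension $O(b)$ solves it in $n$ token steps, using one token beyond the prompt alphabet.*

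We prove the lower bound here. The constructions are in Appendix B.

**Definition 3.2 (Probe model).** An *$(S,K)$-scheme* has at most $S$ fixed functions on $\Sigma^n$, called *cells*, and a randomized algorithm. Given $a$, the algorithm adaptively reads the values at $x$ of at most $K$ cells. For every $x$ and $a$, it decides with probability at least $2/3$ whether $a$ satisfies $x$.

**Lemma 3.3 (Reduction).** *A one-layer transformer that solves the task in $T$ token steps gives a scheme with $S\le2^{p+1}|\mathcal V|TW$ and $K\le2TW$. Each cell has the form $\mathsf{sum}_{j\le n}\,\phi_j(x_j)$ with $\phi_j:\Sigma\to\mathbb F$.*

*Proof.* For a head, a query $u$, a number $Z\in\mathbb F$ and a coordinate $c\in[r]$, define
$$D_u(x)=\mathsf{sum}_{j\le n}\,w_j,\qquad N_{u,Z,c}(x)=\mathsf{sum}_{j\le n}\big[[w_j/Z]\,\mathbf v_{j,c}\big], \tag{2}$$
with $w_j$ as in (1). In one layer, the $j$-th term depends only on $x_j$. A query is determined by a token and one of $T$ positions. Hence at most $H|\mathcal V|T(1+r2^p)$ cells are needed.

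The algorithm simulates decoding, and so knows every token after position $n$. To evaluate a head with query $u$, it reads $D_u$ and continues that sum over the later positions, obtaining the true denominator $Z$. It then reads the $r$ cells $N_{u,Z,c}$ and continues those sums. This reproduces (1) exactly with $r+1$ probes. The rest of the step needs no probes. ∎

We next isolate the property of these cells that we use. Let $x^{j\leftarrow y}$ be $x$ with its $j$-th clause replaced by $y$. For $f:\Sigma\to[0,1]$, write $f(\Sigma)$ and $f(\Sigma_a)$ for the averages of $f$ over these sets.

**Definition 3.4 (Stable cell).** For a cell $g$, put
$$f_{g,x}(y)=\Pr_{j\in[n]}\big[g(x^{j\leftarrow y})\ne g(x)\big],\qquad \sigma_g(x)=n\,f_{g,x}(\Sigma).$$
The cell is *$\lambda$-stable* if, for uniform $x$ and all integers $t\ge1$, we have $\Pr[\sigma_g(x)>\lambda t]\le2^{-t}$.

An exponential tail is needed because an adaptive algorithm could search for a cell that is unusually sensitive at the given $x$.

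**Lemma 3.5 (Stability).**

1. *Suppose $g$ has $O(1)$ output bits and, for all $x^0,x^1\in\Sigma^n$, the function $h(z)=g(x_1^{z_1},\dots,x_n^{z_n})$ has circuits of a fixed polynomial size and constant depth. Then $g$ is $\mathsf{polylog}(n)$-stable.*
2. *In a fixed-point format, every cell $\mathsf{sum}_{j\le n}\,\phi_j(x_j)$ is $128\cdot4^p$-stable.*

The proof is in Appendix A. By (F1), item 1 covers the cells of Lemma 3.3 at constant precision.

A stable cell rarely notices a random replacement. It could still notice almost every replacement from $\Sigma_a$, since that set has density about $1/n$. The next lemma shows that this can happen for only an exponentially small fraction of assignments.

Fix $\delta\in(0,1)$, and set
$$\alpha=4^{-1/\delta},\qquad\gamma_0=\delta\alpha/2,\qquad\Gamma=4^{\delta k}\le(4n)^{2\delta}.$$
Say that $a$ *favors* $f$ if $f(\Sigma_a)>\Gamma\,(f(\Sigma)+3/n)$.

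**Lemma 3.6 (Sampling).** *If $b\ge k/\gamma_0$, then every $f:\Sigma\to[0,1]$ is favored by at most a $2^{-\gamma_0b}$ fraction of assignments.*

*Proof.* We use the moment method. Let $m=\lfloor\alpha b/k\rfloor\ge\alpha b/(2k)$. For uniform $a$ and independent uniform $i_1,\dots,i_m\in[M]$,
$$\mathbb E_a\big[f(\Sigma_a)^m\big]=\mathbb E\prod_{\nu=1}^m f\big(i_\nu,a|_{I_{i_\nu}}\big).$$
Condition on $i_1,\dots,i_{\nu-1}$ and on $a|_X$, where $X=I_{i_1}\cup\dots\cup I_{i_{\nu-1}}$. This fixes the first $\nu-1$ factors.

We have $|X|\le\alpha b$, and $\ell=\lfloor\delta k\rfloor+1\le k$ satisfies $\alpha^\ell\le4^{-k}$. Since the list is spread, $|I_{i_\nu}\cap X|>\delta k$ has probability less than $6\cdot2^{-k}\le3/n$. For an index $i$ with $|I_i\cap X|\le\delta k$, the string $a|_{I_i}$ is uniform on a subcube of codimension at most $\delta k$. The conditional mean of $f(i,a|_{I_i})$ is then at most $2^{\delta k}\,\mathbb E_z f(i,z)$.

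So the $\nu$-th factor has conditional mean at most $\theta=2^{\delta k}f(\Sigma)+3/n$, and $\mathbb E[f(\Sigma_a)^m]\le\theta^m$. If $a$ favors $f$, then $f(\Sigma_a)>2^{\delta k}\theta$. By Markov's inequality, this has probability at most $2^{-\delta km}\le2^{-\gamma_0b}$. ∎

We now combine stability with sampling. The lemma allows a general distribution of assignments, which Section 5 will need.

**Lemma 3.7 (Lower bound for stable cells).** *Let $\mathcal A$ be a distribution on assignments under which each $f:\Sigma\to\{0,\frac1n,\dots,1\}$ is favored with probability at most $\eta$. Suppose an $(S,K)$-scheme with $\lambda$-stable cells is correct for all $x$ and all $a$ in the support of $\mathcal A$. If $S\eta\le1/100$, then*
$$K\ge\frac{n}{7\,\Gamma\,(\lambda\lceil\log(100S)\rceil+3)}.$$

*Proof.* Independently draw $a\sim\mathcal A$, a uniform $x\in\Sigma^n$, and the algorithm's coins $\omega$. Then draw $(j,y)$ uniformly from $[n]\times\Sigma_a$, and put $x'=x^{j\leftarrow y}$. Let $\mathcal E$ be the event that some cell read in the run on $(x,a,\omega)$ has different values at $x$ and $x'$.

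The assignment $a$ always falsifies $x'$. It satisfies $x$ with probability at least $1-n2^{-k}\ge1/2$. For any such $(a,x,x')$, the runs on $x$ and $x'$ are both correct with probability at least $1/3$ over $\omega$. Their outputs then differ, which requires $\mathcal E$. Hence $\Pr[\mathcal E]\ge1/6$.

Put $t=\lceil\log(100S)\rceil$. Call $(x,a)$ *good* if, for every cell $g$, we have $\sigma_g(x)\le\lambda t$ and $a$ does not favor $f_{g,x}$. The first condition fails for some cell with probability at most $S2^{-t}\le1/100$. Since $a$ is independent of $x$, the second fails for some cell with probability at most $S\eta\le1/100$.

Fix a good pair and $\omega$. This fixes the cells read, while $(j,y)$ remains uniform. Each of these cells changes with probability
$$f_{g,x}(\Sigma_a)\le\Gamma(\lambda t+3)/n.$$
Therefore $1/6\le1/50+K\Gamma(\lambda t+3)/n$. Since $1/6-1/50>1/7$, the claim follows. ∎

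*Proof of the lower bound in Theorem 3.1.* Take $\delta=\varepsilon/4$ and $\gamma=\gamma_0/10$. Then $b\ge k/\gamma_0$ and $n\le2^{\gamma b}$. We may assume $TW\le n$ and $4^p\le n$, since otherwise the bound is immediate.

Lemma 3.3 gives a scheme with $K\le2TW$ and $S\le2|\mathcal V|n^2\le2^{3\gamma b+1}$. By Lemma 3.5, its cells are $\lambda$-stable with $\lambda\le4^p\,\mathsf{polylog}(n)$. For uniform assignments, Lemma 3.6 gives $\eta=2^{-10\gamma b}$, so $S\eta\le2n^{-7}$. Since $\log(100S)=O(b)$, Lemma 3.7 yields
$$2TW\ge\frac{n^{1-\varepsilon/2}}{4^p\,b\,\mathsf{polylog}(n)}.$$
This implies the bound for large $n$. ∎

## 4 Separation for Multi-Layer Finite-Precision Transformers

With two layers and heads of dimension $O(b)$, the task needs no CoT (Appendix B). Narrowing the heads by a sufficiently large constant factor changes this at every constant depth.

**Theorem 4.1.** *Let $\varepsilon,\gamma,b$ be as in Theorem 3.1. Consider a constant-depth, constant-precision transformer with $d=\mathsf{poly}(n)$ and any vocabulary, whose head dimension satisfies $pr\le\gamma b$. If it solves $\mathsf{CNF}_{n,b}$ in $T$ token or latent steps, then*
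$$(T+b)\,W\ge n^{1-\varepsilon}/b.$$

*Proof.* We may assume $W\le n$. Form the cells (2) for every layer, every head and every $u\in\mathbb F^r$. By causality, the keys and values at the first $n$ positions depend only on $x$, so these are valid cells. Their number is
$$S\le LH2^{pr}(1+r2^p)=O(2^{2\gamma b}).$$

The algorithm processes positions $n+1,\dots,n+b+T$ in order, layer by layer, and stores their keys and values. As in Lemma 3.3, evaluating a head costs $r+1$ probes. Thus $K\le2LW(T+b)$, whatever is appended between steps.

To check stability, fix $x^0,x^1$ and substitute $x_j=x_j^{z_j}$. Each input embedding coordinate depends on one bit of $z$. Every further scalar computed at the first $n$ positions or in (2) is either a function of $O(1)$ constant-precision scalars or a $\mathsf{sum}$ of polynomially many scalars. For a given cell there are polynomially many such operations, nested to depth $O(L)$. By (F1), the cell meets the hypothesis of Lemma 3.5(1).

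With $\eta=2^{-10\gamma b}$ we have $S\eta=o(1)$. Lemma 3.7 gives $K\ge n^{1-\varepsilon/2}/(b\,\mathsf{polylog}(n))$, and the theorem follows. ∎

The argument also applies to data structures that do not come from transformers.

**Corollary 4.2.** *Let $\varepsilon,\gamma,b$ be as above. Suppose a data structure stores at most $2^{\gamma b}$ bits, each computed from the binary encoding of $x$ by a circuit of a fixed polynomial size and constant depth. Then CNF evaluation needs at least $n^{1-\varepsilon}/b$ probes, even with randomization and unlimited computation between probes.*

*Proof.* Under the substitution $x_j=x_j^{z_j}$, each input bit becomes a constant or a literal. Apply Lemmas 3.5(1), 3.6 and 3.7. ∎

**Remark 4.3 (Higher precision).** Cells that count exactly are not stable. Suppose our probe bound held for all exact sums $\sum_j\phi(x_j)$ with $\phi:\Sigma\to\{0,1\}$. Splitting coefficients into bits would extend it, up to a logarithmic factor, to linear data structures that count falsified clauses modulo a prime in $(n,2n]$. With $b=O(\log n)$ and all width-$k$ clauses, this would be a polynomial query bound for an explicit linear problem at polynomial space. Far weaker bounds of this type would already have major consequences for matrix rigidity (Dvir et al., 2019). An extension to exact counting must either prove such a bound or use more structure of attention than additivity.

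## 5 A Sharp Threshold in Bandwidth

We now vary the number of bits carried by one token.

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$, and let $\mathbb F$ be a constant-precision or fixed-point format. For every integer $\beta$ with $8\log n\le\beta\le\sqrt n$, there are $b=O(\beta)$ and a set $A\subseteq\{0,1\}^b$ such that, for $\mathsf{CNF}_{n,b}$ under the promise $a\in A$:*

- *A one-layer, one-head transformer of dimension $O(\beta)$ with $|\mathcal V|\le2^{\beta+1}$ solves the task in two token steps.*
- *Every one-layer transformer with $|\mathcal V|\le2^\beta/n^5$ that solves it in $T$ token steps has $TW\ge n^{1-\varepsilon}/(4^p\beta)$.*

The prompt alphabet has size $O(n^{2.5})$, so it fits in both vocabularies. Both vocabulary bounds are polynomial when $\beta=O(\log n)$.

*Proof.* Take $\delta=\varepsilon/4$ and $b=\lceil(\beta+1)/\gamma_0\rceil$. Draw a list of $2^\beta$ independent uniform assignments, and put
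$$J=\lceil|\Sigma|\log(n+1)\rceil+1=O(n^{2.5}\log n).$$
By Lemma 3.6, a fixed $f$ is favored by at least $J$ entries with probability at most $\binom{2^\beta}{J}2^{-(\beta+1)J}\le2^{-J}$. There are $(n+1)^{|\Sigma|}\le2^{J-1}$ functions $f:\Sigma\to\{0,\frac1n,\dots,1\}$. So for some list, each of them is favored by fewer than $J$ entries. Let $A$ be the set of its entries, and let $\mathcal A$ pick a uniform entry.

The hypothesis on $\mathcal A$ in Lemma 3.7 now holds with $\eta=J2^{-\beta}$. As before, assume $TW\le n$ and $4^p\le n$. Lemma 3.3 gives $S\le2|\mathcal V|n^2\le2^{\beta+1}/n^3$. Hence $S\eta=o(1)$ and $\log(100S)=O(\beta)$. Lemmas 3.5 and 3.7 give the lower bound. The upper bound is proved in Appendix B. ∎

## A Missing Proof from Section 3

*Proof of Lemma 3.5.* We first reduce both items to a statement about the Boolean cube. Suppose $\kappa\ge1$ and every function $h(z)=g(x_1^{z_1},\dots,x_n^{z_n})$ satisfies
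$$\Pr_z[\mathrm{sens}(h,z)>\kappa t]\le2^{-t}\quad\text{for all integers }t\ge1. \tag{3}$$
We claim that $g$ is $8\kappa$-stable.

Draw $x^0,x^1,z$ uniformly, and set $x_j=x_j^{z_j}$ and $y_j=x_j^{1-z_j}$. Then $x$ and $y$ are independent and uniform, and
$$Y:=\mathrm{sens}(h,z)=\#\{j:g(x^{j\leftarrow y_j})\ne g(x)\}.$$
Given $x$, the variable $Y$ is a sum of independent indicators with mean $\sigma_g(x)$. By (F4) and (3),
$$\Pr[\sigma_g(x)>8\kappa t]\le2\Pr[Y>4\kappa t]\le2^{1-4t}\le2^{-t}.$$
It remains to prove (3) in each case.

**Constant-depth circuits.** This is a tail version of the familiar sensitivity bound for $\mathsf{AC}^0$ (Boppana, 1997). First let $h$ be Boolean. Generate a restriction by drawing $z$ and then freeing each coordinate with probability $q=1/(4\Lambda)$.

Suppose $\mathrm{sens}(h,z)>32\Lambda t$. The expected number of freed sensitive coordinates then exceeds $8t$. By (F4), at least $t$ of them are freed with probability at least $1/2$. A decision tree for the restricted function must read all of these on input $z$. So (F2) gives
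$$\Pr[\mathrm{sens}(h,z)>32\Lambda t]\le2\cdot4^{-t}\le2^{-t}.$$

If $h$ has $c=O(1)$ output bits, apply this to each bit with $ct$ in place of $t$. Since $c2^{-ct}\le2^{-t}$, we obtain (3) with $\kappa=32\Lambda c^2$.

**Fixed-point sums.** Scale by $2^s$ and put $C=2^{2s}-1<2^{p-1}$. Then $h(z)$ is the final state of an integer counter that starts at zero. At position $j$, the counter adds an integer $c_j(z_j)$ and is clipped to $[-C,C]$. We use the fact that such a counter forgets its past, as do Liu et al. (2023) and Li et al. (2024).

Consider an interval of positions whose increments have exact total $\Delta$. By induction on its length, it acts on the state as
$$u\mapsto\min\{u_+,\max\{u_-,u+\Delta\}\}$$
for some $-C\le u_-\le u_+\le C$. If $|\Delta|\ge2C$, this map is constant on $[-C,C]$. We then say that the interval *resets*. No position before a resetting interval is sensitive.

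Call $j$ *active* if $c_j(0)\ne c_j(1)$. Only active positions can be sensitive. Put $\kappa=16\cdot4^p$. Fewer than $2^{p+1}$ integers have absolute value below $2C$. By (F3), an interval with $\kappa$ active positions therefore fails to reset with probability at most $2^{p+1}/\sqrt\kappa=1/2$.

If there are at most $\kappa t$ active positions, (3) is immediate. Otherwise, split the last $\kappa t$ of them among $t$ disjoint intervals, each containing $\kappa$. These intervals reset independently. With probability at least $1-2^{-t}$ one of them resets, and then $\mathrm{sens}(h,z)\le\kappa t$. This proves (3). ∎

## B Constructions

We borrow a device from Li et al. (2024) and the source paper. Scores $B$ and $-B$ give unnormalized weights $B$ and $0$. If any score is $B$, the denominator saturates at $B$, so every position with score $B$ gets normalized weight exactly one.

**Two latent steps (Theorem 3.1).** Use three blocks $\mathsf{Lit},\mathsf{Cl},\mathsf U$, each indexed by the $2b$ literals, and five scalars $\mathsf{lit},\mathsf{cl},\mathsf{ask},\mathsf{go},\mathsf{bad}$. All entries are zero except the following.

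- A clause token has $\mathsf{cl}=1$ and marks its literals in $\mathsf{Cl}$.
- A literal token has $\mathsf{lit}=1$ and marks itself in $\mathsf{Lit}$.
- The token "?" has $\mathsf{ask}=1$.
- The position encoding of the second step has $\mathsf{go}=1$.

The query and key are
$$(\mathsf{ask},\ \mathsf{go},\ \mathsf{go},\ \mathsf U_1,\mathsf U_1,\dots,\mathsf U_{2b},\mathsf U_{2b}),$$
$$B\cdot(\mathsf{lit}-\mathsf{cl},\ \mathsf{cl}-\mathsf{lit},\ \mathsf{cl}-\mathsf{lit},\ -\mathsf{Cl}_1,-\mathsf{Cl}_1,\dots,-\mathsf{Cl}_{2b},-\mathsf{Cl}_{2b}).$$
The value is $(\mathsf{Lit},\mathsf{cl})$, padded with zeros, and the head's output is added to $(\mathsf U,\mathsf{bad})$. The feed-forward network is zero. Every position gives itself score zero, so no denominator vanishes. The token "?" and the latent position have zero key and zero value.

In step one, literals score $B$ and clauses score $-B$. The resulting hidden state has $\mathsf{ask}=1$, and $\mathsf U$ marks the true literals of $a$. This state is appended.

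In step two, literals score $-B$. For a clause, the running inner product equals $B$ after three coordinates. Each true literal of the clause then subtracts $B$ twice, with saturation at $-B$. So falsified clauses score $B$ and satisfied clauses score $-B$. Hence $\mathsf{bad}=0$ if $a$ satisfies $x$, and $\mathsf{bad}\ge1$ otherwise. The answer is read from this coordinate. ∎

**Two layers without CoT (Section 4).** Use the same head in both layers, and let the first feed-forward network copy $\mathsf{ask}$ to $\mathsf{go}$. Keys and values depend only on coordinates that are never modified. At the position of "?", the two layers therefore perform the two steps above. ∎

**Two token steps (Theorem 5.1).** For each $a'\in A$, add a token $\tau_{a'}$ whose embedding has $\mathsf{ask}=1$ and marks the true literals of $a'$ in $\mathsf U$. Its logit is the rounded sum of $-B\,\mathsf U_\ell$ over the literals $\ell$ that are false under $a'$. All other tokens have logit $-B\,\mathsf{ask}$.

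After step one, $\tau_a$ has logit $0$ and every other token has logit $-B$. The embedding of $\tau_a$ equals the latent vector above, so step two is unchanged. The vocabulary has size at most $2^\beta+O(n^{2.5})\le2^{\beta+1}$. ∎

**$n$ token steps (Theorem 3.1).** Keep the head above, with $\mathsf{go}$ always zero. Add a scalar $\mathsf{ok}$, equal to one only for "?", and a token FAIL with $\mathsf{ask}=1$. The model generates only "?" and FAIL, so at every step this head writes the true literals of $a$ into $\mathsf U$.

Add two positional blocks $\mathsf P,\mathsf P'$, indexed by the literals of $k$ auxiliary variables. At step $t$, $\mathsf P$ marks the literals that are true under the binary expansion of $t$. At position $j\le n$, $\mathsf P'$ marks those that are false under the expansion of $j$. A second head uses the query and key above, with $\mathsf{go},\mathsf U,\mathsf{Cl}$ replaced by $\mathsf{ask},\mathsf P,\mathsf P'$. By the calculation for step two, clause $t$ scores $B$ and every other clause scores $-B$. This head has value $\mathsf{Cl}$ and writes to a new block $\mathsf R$, which therefore marks the literals of clause $t$.

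The feed-forward network computes
$$\mathsf{sum}_\ell\ \mathsf{relu}(\mathsf U_\ell+\mathsf R_\ell+\mathsf{ok}-2).$$
This is at least one if the current token is "?" and clause $t$ is satisfied, and it is zero otherwise. Use it as the logit of "?", give FAIL the logit $\mathsf{ask}/2$, and give all other tokens logit zero. By induction, step $t$ outputs "?" exactly when the first $t$ clauses are satisfied. Step $n$ gives the answer. ∎
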